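\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\emp}{\mathrm{emp}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\vol}{vol}

\title{A sharp threshold for optimality of the empirical measure in Gaussian-smoothed optimal transport with sub-gamma distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Cheng and Reeves bounded the Gaussian-smoothed optimal transport (GOT) distance between a sub-gamma distribution on $\R^d$ and its empirical measure. Their bound becomes superexponential in $d$ when the scale parameter $b$ exceeds the order $d^{-1/2}$. This paper studies how far that bound can be improved. For variance parameter $v$, smoothing level $\sigma$ and every order $p$, we show that the empirical measure needs $(1+v/\sigma^2)^{d/2+o(d)}$ samples on both sides of this scale. The exponent starts to change only when $b$ is of order $(\log d)^{-1/2}$.

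Our main result is that a different transition takes place at $b=\beta_c/\sqrt d$, for an explicit $\beta_c$. Above this threshold, no estimator has a better exponent than the empirical measure. Below it, exponentially fewer samples suffice. For sub-Gaussian distributions, the empirical measure has the optimal exponent if and only if $v\ge(e-1)\sigma^2$. The lower bound comes from a sub-gamma channel code. To prove that it identifies the true threshold, we use posterior resampling to bound the metric entropy exponent of the smoothed class strictly below the channel capacity.
\end{abstract}

\section{Introduction}

Optimal transport distances are hard to estimate in high dimension, and Gaussian smoothing is one of the standard remedies \citep{GGNP}. For $p>0$, the GOT cost between probability measures $P$ and $Q$ on $\R^d$ is
\[
\cT_p^{(\sigma)}(P,Q):=\inf_{\pi\in\Pi(P*\cN_\sigma,\,Q*\cN_\sigma)}\int\|x-y\|^p\,d\pi(x,y),
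\]
where $\cN_\sigma=\cN(0,\sigma^2I_d)$ and $\Pi$ denotes the set of couplings. Under mild tail conditions, the empirical measure $P_n$ of $n$ iid samples has expected error $O(n^{-1/2})$ in every dimension. The effect of the dimension is then contained in the constant.

\citet{ZCR} studied this constant for the class $\cG=\cG_d(v,b)$ of \emph{sub-gamma} distributions, which is defined by
\[
\log\int e^{\langle\alpha,x\rangle}dP(x)\le\psi(\|\alpha\|)\quad\text{for }\|\alpha\|<1/b,\qquad \psi(a):=\frac{va^2}{2(1-ba)}.
\]
The case $b=0$ is the sub-Gaussian class. For bounded $b$, their Theorems 3 and 6 give, with a constant $K$,
\begin{equation}\label{eq:zcr}
\E\,\cT_p^{(\sigma)}(P,P_n)\le\frac{\mathrm{poly}(d)}{\sqrt n}\Big(\sqrt{1+2v/\sigma^2}+Kb\sqrt d/\sigma\Big)^{d/2}.
\end{equation}
If $b=d^{-\delta}$, this guarantees a fixed accuracy with $(1+2v/\sigma^2)^{d/2+o(d)}$ samples when $\delta>1/2$, and with $d^{(1/2-\delta+o(1))d}$ samples when $0\le\delta<1/2$. They support this phase transition with a lower bound on the kernel quantity in their proof. That leaves open whether GOT itself has the transition, and whether another estimator could do better. We answer both questions.

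Section~\ref{sec:prelim} collects preliminaries, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:upper} gives the upper bounds and the resulting sample complexities. The proofs are given in the appendix.

\subsection{Overview of Main Results}

Fix $p,\sigma,v,\epsilon\in(0,\infty)$, let $d\to\infty$, and allow $b$ to depend on $d$. We compare the risks
\[
\cR_n^{\emp}:=\sup_{P\in\cG}\E\,\cT_p^{(\sigma)}(P,P_n),\qquad
\cR_n^*:=\inf_{\hat P}\sup_{P\in\cG}\E\,\cT_p^{(\sigma)}(P,\hat P),
\]
where $\hat P$ ranges over all estimators, possibly randomized, based on $n$ iid samples from $P$. Let $N^{\emp}$ and $N^*$ be the smallest $n$ for which the corresponding risk is at most $\epsilon$. Define
\[
\C(u):=\frac12\log\Big(1+\frac u{\sigma^2}\Big),\qquad
\beta_c:=\frac{\sqrt v}{\C(v)}\Big(1-\sqrt{2\C(v)}\Big).
\]
Thus $\C(u)$ is the capacity of the Gaussian channel with power $u$, and $\beta_c>0$ exactly when $v<(e-1)\sigma^2$.

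\begin{theorem}\label{thm:main}
Suppose that $b\sqrt d\to\beta\in[0,\infty)$. Then $\frac1d\log N^{\emp}\to\C(v)$, and the following hold.
\begin{enumerate}
\item[(i)] If $\beta>\beta_c$, or if $v\ge(e-1)\sigma^2$, then $\frac1d\log N^*\to\C(v)$.
\item[(ii)] If $\beta<\beta_c$, then $\limsup\frac1d\log N^*<\C(v)$. In fact, there is $c>0$ such that $\cR_n^*\le e^{-cd}$ for all large $d$ and all $n\ge e^{(\C(v)-c)d}$.
\end{enumerate}
\end{theorem}

The threshold does not depend on $p$. For $v=\sigma^2$ it is $\beta_c\approx0.483\,\sigma$. For $b=0$, the theorem says that the empirical measure has the minimax exponent if and only if $v/\sigma^2\ge e-1$.

The value of $\beta_c$ has a short explanation. The uniform distribution on $e^{rd}$ points of norm $\sqrt{vd}$ can be sub-gamma only if $\sqrt v\le\sqrt{2vr}+\beta r$. The points can be told apart after smoothing only if $r\le\C(v)$. These conditions are compatible exactly when $\beta\ge\beta_c$. Most of the work goes into part (ii), which shows that once such codes are excluded, no other family of sub-gamma distributions is as hard to learn.

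Three further results complete the picture. Theorem~\ref{thm:prefactor} shows that the superexponential constant in \eqref{eq:zcr} is unavoidable, for every estimator, in a bound of order $n^{-1/2}$ valid for all $n$. Theorem~\ref{thm:scale} shows that the exponent of $N^{\emp}$ is nevertheless unaffected by $b$ until $b\asymp(\log d)^{-1/2}$, and computes it at that scale. Theorem~\ref{thm:low} shows that the saving in part (ii) can be large: for small $v/\sigma^2$, the minimax exponent is quadratic in $v/\sigma^2$ up to a logarithm, whereas $\C(v)$ is linear.

\subsection{Comparison with Previous Work}

Work on the convergence of GOT after \citet{ZCR} has mostly concerned the dependence on $n$ in a fixed dimension. This includes bounds for general $p$ \citep{NGK}, sub-Gaussian rates for $p=2$ \citep{BJPR}, weaker moment conditions and a lower bound of order $n^{-1/2-o(1)}$ \citep{CMP}, and two-sample bounds \citep{YZ}. These results do not identify the exponent in $d$. The same is true of the minimax results for Gaussian mixture densities of \citet{KG} and \citet{JPW}.

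The appearance of $\C(v)$ is classical. In total variation, it is the resolvability of the Gaussian channel \citep{Wyner,HV}, and our upper bound for $P_n$ is the soft covering argument from that theory together with a sub-gamma tail estimate. \citet{HV} also used soft covering to count the output distributions of a channel, which bounds the metric entropy exponent by the capacity. Part (ii) of Theorem~\ref{thm:main} requires going strictly below this bound, although $\cG$ contains the capacity-achieving input $\cN(0,vI_d)$.

The closest lower bound is that of \citet{GGNP}, who used channel codes to show that estimating the entropy of $P*\cN_\sigma$ takes exponentially many samples. We take the use of codes from them, and we determine when a code lies in $\cG$ with the exact parameters $(v,b)$. Capacity also governs the recovery of the centers of a random Gaussian mixture \citep{RBO}. To our knowledge, the threshold in Theorem~\ref{thm:main} is new, including when $b=0$.

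\section{Preliminaries}\label{sec:prelim}

Dividing the samples by $\sigma$ replaces $(v,b)$ by $(v/\sigma^2,b/\sigma)$ and divides the cost by $\sigma^p$. \emph{From now on we take $\sigma=1$} and write $\cT=\cT_p^{(1)}$. The density of $\cN(0,tI_d)$ is $\phi_t$, with $\phi=\phi_1$, and $Z,Z'$ are standard Gaussian vectors. Relative entropy and mutual information are denoted by $D$ and $I$. Positive constants $c,K$ may depend on all fixed parameters, but not on $d$, $n$ or $P$. A quantity is \emph{negligible} if it is at most $e^{-cd}$ for all large $d$, uniformly over $P\in\cG$.

\paragraph{Gaussian vectors.}
An $L$-Lipschitz function of $Z$ exceeds its mean by $r$ with probability at most $e^{-r^2/(2L^2)}$. In particular, $\Pr(\|Z\|>(1+\eta)\sqrt d)\le e^{-\eta^2d/2}$. We also use
\begin{equation}\label{eq:gauss}
\E e^{\theta(\|Z\|^2-d)}\le e^{2\theta^2d}\quad(|\theta|\le\tfrac14),\qquad
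\vol\{y:\|y\|^2\le ud\}\le(2\pi eu)^{d/2}.
\end{equation}
Hence, for fixed $\eta>0$ and uniformly over $t\le1$ and $\|x\|^2\le Kd$,
\begin{equation}\label{eq:norm}
\Pr\big(\big|\|x+\sqrt tZ\|^2-\|x\|^2-td\big|>\eta d\big)\quad\text{is negligible.}
\end{equation}

\paragraph{Sub-gamma vectors.}
The substitution $y=1/a-b$ gives, for $z\ge0$,
\begin{equation}\label{eq:dual}
\inf_{0<a<1/b}\frac{z+\psi(a)}a=\sqrt{2vz}+bz.
\end{equation}
The Donsker--Varadhan inequality states that $\int F\,dQ\le D(Q\|P)+\log\int e^FdP$. Applying it to linear functions, as in \citet{BG}, and using \eqref{eq:dual} yields
\begin{equation}\label{eq:mean}
\Big\|\int x\,dQ(x)\Big\|\le\sqrt{2vD(Q\|P)}+bD(Q\|P),\qquad P\in\cG.
\end{equation}
For $\ell\ge0$, define
\[
v_\ell:=\inf_{0<\theta<1}\Big(\frac v{1-\theta}+\frac{p\ell}{\theta^2}\Big).
\]
Note that $v_0=v$ and that $v_\ell>v$ for $\ell>0$.

\begin{lemma}\label{lem:tail}
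The following hold uniformly over $P\in\cG$.
\begin{enumerate}
\item[(a)] If $b=O(d^{-1/2})$ and $u>v$ is fixed, then $P(\|x\|^2\ge ud)$ is negligible.
\item[(b)] If $b^2\log d\to\ell$ and $u>v_\ell$ is fixed, then $P(\|x\|^2\ge ud)\le d^{-p/2-c}$ for large $d$.
\item[(c)] Suppose that $b$ is bounded and that $\hat P$ either equals $P_n$ or takes values in $\cG$. For each fixed $s>\max(p,2)$,
\[
\E\,\cT(P,\hat P)\le Kd^{p/2}\big(\E\|(P-\hat P)*\phi\|_1\big)^{1-p/s}.
\]
\end{enumerate}
\end{lemma}

\paragraph{Minimum distance estimation.}
Suppose that $\{P*\phi:P\in\cG\}$ is covered by $L\ge2$ balls of radius $\kappa$ in $L^1$. After doubling the radius, we may take the centers in this class. The minimum distance estimator of \citet{Yat} then gives an estimator $\hat P$ with values in $\cG$ such that
\begin{equation}\label{eq:yat}
\sup_{P\in\cG}\E\|(P-\hat P)*\phi\|_1\le6\kappa+K\sqrt{(\log L)/n};
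\end{equation}
see \citet[Chapters 6 and 7]{DL}. It uses samples from $P*\phi$, which we obtain by adding noise to the data.

\section{Lower Bounds on GOT}\label{sec:lower}

\subsection{General Bound via Unseen Components}

A sample says nothing about the components of a random mixture that it has not visited. The first lemma turns this into a bound on the minimax risk.

\begin{lemma}\label{lem:unseen}
Let $G_1,\dots,G_M$ be iid random probability measures, let $\omega\in(0,1]$, and set $P=(1-\omega)\delta_0+\frac\omega M\sum_jG_j$. For $J\subseteq\{1,\dots,M\}$, form $P^J$ by replacing $(G_j)_{j\in J}$ with independent copies. Suppose that $\Pr(P\in\cG)\ge7/8$, and that $\Pr(\cT(P,P^J)\ge L)\ge3/4$ whenever $|J|\ge M/2$. Then $\cR_n^*\ge2^{-p-3}L$ for all $n\le M/2$.
\end{lemma}

The separation between $P$ and $P^J$ will come from a volume comparison.

\begin{lemma}\label{lem:volume}
Fix $\eta\in(0,1/2]$. Let $u>0$, let $\Sigma\subset\R^d$ have at most $3e^{(\C(u)-3\eta)d}$ points, and let $F_\Sigma$ be the set of points at distance more than $(1+2\eta)\sqrt d$ from $\Sigma$. Then $\int_{F_\Sigma}\phi_{1+u}=1-o(1)$, uniformly in $u$ and $\Sigma$. Moreover, for every $P$ and every $Q$ supported on $\Sigma$,
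\[
\cT(P,Q)\ge(\eta\sqrt d)^p\big((P*\cN_1)(F_\Sigma)-e^{-\eta^2d/2}\big).
\]
\end{lemma}

\subsection{A Sub-gamma Codebook}

We take $G_j=\frac12(\delta_{x_j}+\delta_{-x_j})$, where the $x_j$ are truncated Gaussian codewords of power $u$. The moment generating function of $P$ then has one contribution from the Gaussian bulk and another from individual codewords. To control the former, define
\[
\Omega(u):=\sup_{0\le a<1/b}\big(ua^2/2-\psi(a)\big).
\]
Condition \eqref{eq:atom} below controls the latter.

\begin{theorem}\label{thm:code}
Fix $\eta\in(0,1/2]$. Let $0<u=O(d)$ and $\omega\in(0,1]$ depend on $d$, with $\omega e^{\eta^2d/2}\to\infty$. Suppose that, for large $d$, the rate $r:=\C(u)-4\eta$ is positive,
\begin{equation}\label{eq:atom}
(1+\eta)\sqrt u\le\sqrt{2vr}+b\sqrt d\,r,
\end{equation}
and one of the following holds:
\[
\text{\rm(A)}\quad\omega=1\text{ and }u\le(1-2\eta)v;\qquad\qquad
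\text{\rm(B)}\quad u\ge v\text{ and }\omega\le\frac v{8u}e^{-\Omega(u)}.
\]
Then $\cR_n^*\ge c\,\omega\,d^{p/2}$ for all large $d$ and all $n\le e^{rd}$.
\end{theorem}

Case (A) proves part (i) of Theorem~\ref{thm:main}. Case (B) allows a larger code with a small total mass. It shows that the constant in \eqref{eq:zcr} is correct up to a factor $e^{O(d)}$ in the superexponential regime.

\begin{theorem}\label{thm:prefactor}
If $b$ is bounded and $b\sqrt d\to\infty$, then $\sup_n\sqrt n\,\cR_n^*\ge(c_0b\sqrt d)^{d/2}$ for large $d$, where $c_0>0$ is a universal constant.
\end{theorem}

\section{Sample Complexity}\label{sec:upper}

\subsection{The Empirical Measure}

We use the following form of the soft covering lemma.

\begin{lemma}\label{lem:soft}
Let $f_x(y)\ge0$ be jointly measurable, and suppose that the measure $f_x(y)\,dy\,dP(x)$ has total mass at most one. Suppose that $f_x(y)\le L$ and $y\in V$ outside a set to which this measure gives mass at most $\kappa$. If $X_1,\dots,X_M\sim P$ are pairwise independent, then
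\[
\E\Big\|\frac1M\sum_jf_{X_j}-\int f_x\,dP(x)\Big\|_1\le2\kappa+\sqrt{L\vol(V)/M}.
\]
In particular, the left side is negligible if $f_x=\one\{\|x\|^2<ud\}\phi(\cdot-x)$ and $M\ge e^{rd}$, where $u>0$ and $r>\C(u)$ are fixed.
\end{lemma}

\begin{theorem}\label{thm:scale}
If $b^2\log d\to\ell\in[0,\infty)$, then $\frac1d\log N^{\emp}\to\C(v_\ell)$. If in addition $b\sqrt d\to\infty$, then also $\frac1d\log N^*\to\C(v_\ell)$.
\end{theorem}

\paragraph{Location of the transition.}
For $b=d^{-\delta}$, the exponent of $N^{\emp}$ is $\C(v)$ for every $\delta>0$. This is consistent with Theorem~\ref{thm:prefactor}, because the code used there has exponentially small mass and matters only at exponentially small accuracy. The upper bound on $N^{\emp}$, like \eqref{eq:zcr}, needs only pairwise independent samples.

\subsection{Below the Threshold}

Soft covering approximates $P*\phi$ with about $e^{\C(v)d}$ translates of $\phi$. Each translate is concentrated near a sphere of radius $\sqrt d$. Our plan is to use pieces concentrated near slightly larger spheres, so that exponentially fewer are needed. The pieces are no longer Gaussian, and we must pay to describe their shapes. They will belong to the class
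\[
\cF(t,\xi):=\Big\{\big((g\phi_t)*\phi_{1-t}\big)(\cdot-x):\ \|g\|_{L^2(\phi_t)}\le e^{\xi d},\ \|x\|^2\le(v+1)d\Big\}.
\]
A standard Hermite expansion bounds the cost. Let $\Lambda(z):=(1+z)\log(1+z)-z\log z$.

\begin{lemma}\label{lem:hermite}
For fixed $t\in(0,1)$ and $\xi>0$, the class $\cF(t,\xi)$ is covered by $L$ balls of radius $3e^{-\xi d}$ in $L^1$, where
\[
\log L\le\exp\Big(\Lambda\Big(\frac{4\xi}{1-t}\Big)d+o(d)\Big).
\]
\end{lemma}

To enlarge the spheres, we add a little more noise and draw a new center from the posterior distribution.

\begin{lemma}\label{lem:resample}
Let $X$ be a bounded random vector, with $X,Z,Z'$ independent. For $t,h>0$, put $W=X+\sqrt tZ$, $W'=W+\sqrt hZ'$ and $\mmse(t)=\E\|X-\E[X\mid W]\|^2$. Given $(X,Z,Z')$, draw $U$ from the conditional law of $X$ given $W'$. Then
\begin{align}
\E\|W-U\|^2&=td+\frac{2h}{t+h}\mmse(t+h),\label{eq:gain}\\
D(P_{U,W}\|P_{X,W})&\le\frac h{t^2}\big(\mmse(t+h)-\mmse(t)+hd\big).\label{eq:cost}
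\end{align}
\end{lemma}

Adding noise and resampling is the Gibbs step of the proximal sampler \citep{LST}. The useful feature here is the difference in order between \eqref{eq:gain} and \eqref{eq:cost}. When $\beta<\beta_c$, inequality \eqref{eq:mean} forces $\mmse(t)$ to be of order $d$ for inputs of power close to $v$. The squared radius then grows by order $hd$. The relative entropy is only of order $h^2d$ if $t$ is chosen by the pigeonhole principle, a device familiar from stochastic localization \citep{EM}. Since $\Lambda(Kh^2)=o(h)$, the saving exceeds the cost when $h$ is small.

\begin{theorem}\label{thm:entropy}
If $b\sqrt d\to\beta<\beta_c$, there is $c>0$ such that, for large $d$, the class $\{P*\phi:P\in\cG\}$ is covered by at most $\exp(e^{(\C(v)-c)d})$ balls of radius $e^{-cd}$ in $L^1$.
\end{theorem}

Together with \eqref{eq:yat}, this gives part (ii) of Theorem~\ref{thm:main}.

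\subsection{Large Noise}

The proof of Theorem~\ref{thm:entropy} reaches the threshold, but the constant $c$ that it gives is small. When the noise dominates, we can find the order of the minimax exponent up to a logarithm.

\begin{theorem}\label{thm:low}
There are universal constants $c_1,c_2>0$ such that, if $v\le1$ and $b\sqrt d\to\beta\le1/(6\sqrt v)$, then
\[
c_1v^2\le\liminf\frac{\log N^*}d\le\limsup\frac{\log N^*}d\le c_2v^2\log\frac ev.
\]
\end{theorem}

Since $\C(v)\sim v/2$ as $v\to0$, the best estimator then needs only a small power of the number of samples needed by the empirical measure.

\section{Conclusion and Discussion}

The scale $b\asymp d^{-1/2}$ found by \citet{ZCR} matters for GOT in two ways. Beyond it, the constant in a uniform $n^{-1/2}$ bound must be superexponential. Within it, at $b=\beta_c/\sqrt d$, the empirical measure acquires the minimax exponent. The exponent of the empirical measure itself does not change there.

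We have not determined the exact minimax exponent below the threshold, or its value when $\beta=\beta_c>0$. In particular, we do not know whether it is continuous at $\beta_c$. The estimator in part (ii) of Theorem~\ref{thm:main} uses the values of $v$ and $b$ and searches over a very large net. It would be useful to have an explicit estimator with the same advantage.

\appendix

\section{Preliminaries}

\subsection{Proof of Lemma~\ref{lem:tail}}

Let $\Theta$ be uniform on the unit sphere, let $z\ge0$, and put $m=z^2/(2d)$. Then
\[
\E e^{z\Theta_1}=\sum_{k\ge0}\frac{m^k}{k!\prod_{j=0}^{k-1}(1+2j/d)}\ge\sum_{k\ge0}\frac{m^k}{k!}e^{-k(k-1)/d}\ge e^{m-m^2/d},
\]
where the last step is Jensen's inequality for a Poisson variable of mean $m$. The left side increases with $z$. Averaging the sub-gamma condition over $\alpha=a\Theta$ and applying Markov's inequality therefore gives
\[
P(\|x\|^2\ge ud)\le\exp\Big(\psi(a)-\frac{ua^2}2+\frac{u^2a^4}{4d}\Big),\qquad0\le a<1/b.
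\]
For (a), take $a$ to be a small constant multiple of $\sqrt d$. For (b), choose $\theta\in(0,1)$ and $\ell'>\ell$ with $u>v/(1-\theta)+p\ell'/\theta^2$, and take $a=\theta\sqrt{(\log d)/\ell'}$. For large $d$ we have $ba\le\theta$, so the exponent is at most
\[
-\frac{\theta^2}{2\ell'}\Big(u-\frac v{1-\theta}\Big)\log d+o(1)\le-\Big(\frac p2+c\Big)\log d.
\]

For (c), let $q=P*\phi$ and $\hat q=\hat P*\phi$. Leave the common mass in place, couple the remaining mass arbitrarily, and apply H\"older's inequality. This gives
\[
\E\,\cT(P,\hat P)\le2^p\,\E\int\|y\|^p|q-\hat q|\le2^p\Big(\E\int\|y\|^s(q+\hat q)\Big)^{p/s}\big(\E\|q-\hat q\|_1\big)^{1-p/s}.
\]
The coordinates of a distribution in $\cG$ have uniformly bounded $s$-th moments, and $\|y\|^s\le d^{s/2-1}\sum_i|y_i|^s$. Since $\hat P\in\cG$ or $\E\hat P=P$, we get $\E\int\|y\|^s(q+\hat q)\le Kd^{s/2}$. \qed

\section{Lower Bounds on GOT}

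\subsection{Proof of Lemma~\ref{lem:unseen}}

Generate each observation by drawing a component label, independently of $(G_j)$, and then sampling from that component. Let $J$ be the set of unused labels in $\{1,\dots,M\}$, so that $|J|\ge M/2$. For any estimator, $(P,\hat P)$ and $(P^J,\hat P)$ have the same law. With probability at least $1/2$, both $P$ and $P^J$ lie in $\cG$ and $\cT(P,P^J)\ge L$. Since $\cT(P,P^J)\le2^p(\cT(P,\hat P)+\cT(P^J,\hat P))$, it follows that
\[
\Pr\big(P\in\cG,\ \cT(P,\hat P)\ge2^{-p-1}L\big)\ge1/4.
\]
The worst-case risk is at least $\E[\one\{P\in\cG\}\cT(P,\hat P)]\ge2^{-p-3}L$. \qed

\subsection{Proof of Lemma~\ref{lem:volume}}

The set $\{\|y\|^2\ge(1-\eta)(1+u)d\}$ has probability $1-o(1)$ under $\phi_{1+u}$. On this set, $\phi_{1+u}\le(2\pi e)^{-d/2}e^{(\eta/2-\C(u))d}$. By \eqref{eq:gauss}, the complement of $F_\Sigma$ has volume at most $3(2\pi e)^{d/2}e^{(\C(u)-\eta)d}$. The product of these bounds is $3e^{-\eta d/2}$, which proves the first claim.

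For the second, $Q*\cN_1$ puts all but $e^{-\eta^2d/2}$ of its mass within distance $(1+\eta)\sqrt d$ of $\Sigma$. Such points are at distance at least $\eta\sqrt d$ from $F_\Sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:code}}

Let $M=\lfloor e^{(r+\eta)d}\rfloor$ and $\rho=(1+\eta)\sqrt{ud}$. Draw $x_1,\dots,x_M$ independently from $\cN(0,uI_d)$, and replace by zero each one whose norm exceeds $\rho$. Let $\mu$ be their common law and $\mu_M$ their empirical measure. We apply Lemma~\ref{lem:unseen} with $G_j=\frac12(\delta_{x_j}+\delta_{-x_j})$.

\paragraph{The sub-gamma condition.}
Open halfspaces have VC dimension $d+1$. By the relative deviation inequality of Vapnik and Chervonenkis \citep[Theorem 5.1]{BBL}, with probability at least $7/8$ every open halfspace $H$ satisfies
\[
\mu_M(H)\le\mu(H)+2\sqrt{\kappa\,\mu_M(H)},\qquad\kappa:=\frac{(d+1)\log(2M+1)+\log32}M.
\]
On this event $\mu_M(H)\le\mu(H)/(1-\eta)+2\kappa/\eta$. Let $0<a=\|\alpha\|<1/b$. For $\|x\|\le\rho$,
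\[
\cosh\langle\alpha,x\rangle-1=\int_0^{a\rho}\one\{|\langle\alpha,x\rangle|>z\}\sinh z\,dz.
\]
The indicator is that of two disjoint halfspaces, so integration against $\mu_M$ gives
\begin{equation}\label{eq:mgf}
\int e^{\langle\alpha,x\rangle}dP(x)-1\le\frac\omega{1-\eta}\big(e^{ua^2/2}-1\big)+\frac{4\kappa}\eta\big(\cosh(a\rho)-1\big).
\end{equation}
We compare both terms with $e^{\psi(a)}-1$, using $\psi(a)\ge va^2/2$ and the inequalities
\[
\tfrac12\min(1,z)e^z\le e^z-1\le\min(1,z)e^z,\qquad\cosh z-1\le\min(1,z^2)e^z\qquad(z\ge0).
\]
The ratio $(e^{ua^2/2}-1)/(e^{\psi(a)}-1)$ is at most $u/v$ in case (A), by convexity, and at most $2(u/v)e^{\Omega(u)}$ in case (B). In both cases the first term in \eqref{eq:mgf} is at most $(1-\eta)(e^{\psi(a)}-1)$.

By \eqref{eq:dual} and \eqref{eq:atom}, $a\rho-\psi(a)\le rd$. The ratio of the second term to $e^{\psi(a)}-1$ is therefore at most
\[
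\frac{8\kappa}\eta\max\Big(1,\frac{2\rho^2}v\Big)e^{rd}\le\mathrm{poly}(d)\,e^{-\eta d},
\]
where we used $u=O(d)$. This is below $\eta$ for large $d$, uniformly in $a$. Hence $\Pr(P\in\cG)\ge7/8$.

\paragraph{Separation.}
Fix $J$ with $|J|\ge M/2$. The support $\Sigma$ of $P^J$ has at most $3M$ points and is independent of $(x_j)_{j\in J}$. The law $\mu$ is symmetric and within $o(1)$ of $\cN(0,uI_d)$ in total variation. Lemma~\ref{lem:volume} thus gives $\E(G_j*\cN_1)(F_\Sigma)=1-o(1)$ for $j\in J$. By Markov's inequality, $(P*\cN_1)(F_\Sigma)\ge\omega/4$ with probability $1-o(1)$. On that event, $\cT(P,P^J)\ge(\eta\sqrt d)^p\omega/8$ for large $d$. Since $e^{rd}\le M/2$ for large $d$, Lemma~\ref{lem:unseen} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:prefactor}}

Take $\eta=1/2$, $u=b^2d/8$ and $\omega=\frac v{8u}e^{-d/16}$. Then $u\to\infty$, $u=O(d)$, $\omega e^{d/8}\to\infty$, and $\Omega(u)\le u/(2b^2)=d/16$. For large $d$ we have $r=\C(u)-2\ge1$, so \eqref{eq:atom} holds. Case (B) of Theorem~\ref{thm:code}, with $n=\lfloor e^{rd}\rfloor$, gives $\sqrt n\,\cR_n^*\ge u^{d/4}e^{-2d}$ for large $d$. \qed

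\section{Sample Complexity}

\subsection{Proof of Theorem~\ref{thm:main}}

The limit for $N^{\emp}$ is Theorem~\ref{thm:scale} with $\ell=0$, and clearly $N^*\le N^{\emp}$.

Under the hypotheses of (i), every $u<v$ sufficiently close to $v$ satisfies
\[
\sqrt u<\sqrt{2v\C(u)}+\beta\C(u).
\]
If $\beta>\beta_c$, this follows by continuity. If $v\ge e-1$, it follows from $\C(u)/u>\C(v)/v\ge1/(2v)$. Case (A) of Theorem~\ref{thm:code} then applies for all small $\eta$ and gives $N^*>e^{(\C(u)-4\eta)d}$ for large $d$. Let $\eta\downarrow0$ and $u\uparrow v$.

For (ii), let $c$ be as in Theorem~\ref{thm:entropy} and let $n\ge e^{(\C(v)-c/2)d}$. The right side of \eqref{eq:yat} is negligible, and by Lemma~\ref{lem:tail}(c) so is $\cR_n^*$. \qed

\subsection{Proof of Lemma~\ref{lem:soft}}

Let $\bar f_x(y)=f_x(y)\one\{f_x(y)\le L,\ y\in V\}$. Replacing $f$ by $\bar f$ changes the expected norm by at most $2\kappa$. For each $y$, the variance of $\frac1M\sum_j\bar f_{X_j}(y)$ is at most $\frac LM\int\bar f_x(y)\,dP(x)$. Integrating its square root over $V$ and applying Cauchy--Schwarz proves the bound.

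In the special case, \eqref{eq:norm} shows that $\|y-x\|^2\ge(1-\eta)d$ and $\|y\|^2\le(1+u+\eta)d$ outside a set of negligible mass. By \eqref{eq:gauss}, we can take $L\vol(V)\le e^{(\C(u+\eta)+\eta/2)d}$. Choose $\eta$ so that $\C(u+\eta)+\eta/2<r$. \qed

\subsection{Proof of Theorem~\ref{thm:scale}}

Let $u>v_\ell$, $r>\C(u)$ and $n\ge e^{rd}$. Lemmas~\ref{lem:soft} and \ref{lem:tail}(b) give
\[
\E\|(P_n-P)*\phi\|_1\le2P(\|x\|^2\ge ud)+e^{-cd}\le3d^{-p/2-c}.
\]
Lemma~\ref{lem:tail}(c) with $s$ large shows that $\cR_n^{\emp}\to0$. This proves both upper bounds.

Suppose that $\ell=0$. Lemma~\ref{lem:volume} with $P=\cN(0,vI_d)$ and $Q=P_n$ gives $\cT(P,P_n)\ge(1-o(1))(\eta\sqrt d)^p$ whenever $n\le e^{(\C(v)-3\eta)d}$. Letting $\eta\downarrow0$ proves the lower bound on $N^{\emp}$. If $b\sqrt d\to\infty$, then \eqref{eq:atom} holds for all fixed $u,r>0$ and large $d$. Case (A) of Theorem~\ref{thm:code}, with $\eta\downarrow0$ and then $u\uparrow v$, proves the lower bound on $N^*$.

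Suppose that $\ell>0$, and fix $u\in(v,v_\ell)$. Then
\[
b^2\Omega(u)=\max_{0\le\theta<1}\frac{\theta^2}2\Big(u-\frac v{1-\theta}\Big)<\frac{p\ell}2,
\]
because the maximum is attained and $u<v/(1-\theta)+p\ell/\theta^2$ for every $\theta\in(0,1)$. The maximum does not depend on $d$, so $\omega=\frac v{8u}e^{-\Omega(u)}$ satisfies $\omega d^{p/2}\to\infty$. Case (B) of Theorem~\ref{thm:code} gives $N^{\emp}\ge N^*>e^{(\C(u)-4\eta)d}$ for small $\eta$ and large $d$. Let $\eta\downarrow0$ and $u\uparrow v_\ell$. \qed

\subsection{Proof of Lemma~\ref{lem:hermite}}

Let $(H_\alpha)$ be the orthonormal Hermite basis of $L^2(\phi)$, and write $g=\sum_\alpha g_\alpha H_\alpha(\cdot/\sqrt t)$, so that $\sum g_\alpha^2\le e^{2\xi d}$. Differentiating the identity $\phi_t*\phi_{1-t}=\phi$ gives
\[
(g\phi_t)*\phi_{1-t}=\phi\sum_\alpha t^{|\alpha|/2}g_\alpha H_\alpha.
\]
Let $k=\lceil4\xi d/(1-t)\rceil$. By Cauchy--Schwarz, the terms with $|\alpha|>k$ sum to a function of $L^1$ norm at most $t^{k/2}e^{\xi d}\le e^{-\xi d}$. The remaining coefficients lie in a Euclidean ball of dimension $\binom{d+k}k\le e^{d\Lambda(k/d)}$. This ball has an $e^{-\xi d}$-net of cardinality at most $(3e^{2\xi d})^{\binom{d+k}k}$, and rounding to it costs at most $e^{-\xi d}$ in $L^1$.

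Finally, moving the center from $x$ to $x'$ changes an element of $\cF(t,\xi)$ by at most $e^{\xi d}\|x-x'\|/\sqrt{1-t}$ in $L^1$. A set of $e^{O(d^2)}$ centers makes this error at most $e^{-\xi d}$. \qed

\subsection{Proof of Lemma~\ref{lem:resample}}

Write $s=t+h$, $\hat X=\E[X\mid W]$ and $\hat X'=\E[X\mid W']$. We have $\E[Z'\mid X,W']=\frac{\sqrt h}s(W'-X)$, and $\hat X'-X$ is orthogonal to all square-integrable functions of $W'$. Hence
\begin{equation}\label{eq:corr}
\E\langle Z',U\rangle=\E\langle Z',\hat X'-X\rangle=\frac{\sqrt h}s\E\langle W'-X,\hat X'-X\rangle=\frac{\sqrt h}s\mmse(s).
\end{equation}
Since $(U,W')$ has the law of $(X,W')$,
\[
sd=\E\|W-U+\sqrt hZ'\|^2=\E\|W-U\|^2-2\sqrt h\,\E\langle Z',U\rangle+hd.
\]
This proves \eqref{eq:gain}.

The pairs $(U,W)$ and $(X,W)$ have the same marginals. The density of $P_{X,W}$ with respect to their product is $\phi_t(w-x)/q(w)$, where $q$ is the density of $W$. Therefore
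\begin{equation}\label{eq:kl}
D(P_{U,W}\|P_{X,W})=I(U;W)-\E\log\frac{\phi_t(W-U)}{q(W)}=I(U;W)-I(X;W)+\frac h{st}\mmse(s).
\end{equation}
Now $U$ and $W$ are conditionally independent given $W'$, and $Z'$ is independent of $W$. By the chain rule,
\[
I(U;W)=I(U;W')-I(U;W'\mid W)=I(X;W')-I(Z';U,W).
\]
The identity of \citet{GSV} states that $\frac d{dt}I(X;X+\sqrt tZ)=-\mmse(t)/(2t^2)$. As $\mmse$ is nondecreasing,
\[
I(X;W')-I(X;W)\le-\frac h{2st}\mmse(t).
\]
Next, put $Y=\frac{\sqrt h}s(U-\hat X)$, which is a function of $(U,W)$. Orthogonality gives
\[
\E\|U-\hat X\|^2=\E\|U-\hat X'\|^2+\E\|\hat X'-\hat X\|^2=2\mmse(s)-\mmse(t).
\]
Apply the Donsker--Varadhan inequality to the law of $Z'$ given $(U,W)$, with the function $\langle\cdot,Y\rangle$. Using \eqref{eq:corr} and $\E\langle Z',\hat X\rangle=0$, we obtain
\[
I(Z';U,W)\ge\E\langle Z',Y\rangle-\tfrac12\E\|Y\|^2=\frac h{2s^2}\mmse(t).
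\]
Substitution in \eqref{eq:kl} gives
\[
D(P_{U,W}\|P_{X,W})\le\frac h{st}\big(\mmse(s)-\mmse(t)\big)+\frac{h^2}{2s^2t}\mmse(t).
\]
Since $\mmse(t)\le td$, this implies \eqref{eq:cost}. \qed

\subsection{Proof of Theorem~\ref{thm:entropy}}

\paragraph{Choice of parameters.}
After increasing $\beta$ slightly, we may assume that $b\le\beta/\sqrt d$ and still $\sqrt v>\sqrt{2v\C(v)}+\beta\C(v)$. Fix $0<\tau<\min(v,1/4)$ so small that
\begin{equation}\label{eq:tau}
\sqrt{v-\tau}-\sqrt{2vC_\tau}-\beta C_\tau\ge\sqrt\tau,\qquad\text{where }C_\tau:=\C\Big(\frac{v+\tau}{1-2\tau}\Big)+\tau.
\end{equation}
For an integer $m$, set
\[
h=\frac\tau m,\qquad\Delta=\frac{\tau h}4,\qquad\lambda=\frac{8h}{\tau^2},\qquad\xi=9\lambda^2.
\]
As $m\to\infty$, we have $\Delta\asymp h$, $\xi\asymp h^2$ and $\Lambda(4\xi/\tau)=O(h^2\log(1/h))$. We can therefore fix $m$, independently of $d$, so that
\begin{equation}\label{eq:par}
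\lambda\le\frac18,\qquad\xi\le\frac\Delta{16},\qquad\Lambda\Big(\frac{4\xi}\tau\Big)\le\frac\Delta{32},\qquad\C(v-\tau)<\C(v)-\frac\Delta{16}.
\end{equation}
Define a grid of noise levels and a shell by
\[
\mathsf T=\{1-2\tau+ih:0\le i<m\}\subset[\tfrac12,1-\tau],\qquad
A=\{x:(v-\tau)d\le\|x\|^2\le(v+\Delta/16)d\}.
\]
Fix $P\in\cG$. Steps 1--4 concern the restriction of $P$ to $A$, and are omitted if $P(A)=0$. Put
\begin{gather*}
q_t(w)=\int_A\phi_t(w-x)\,dP(x),\qquad\pi_t(dx\mid w)=\frac{\one_A(x)\phi_t(w-x)\,dP(x)}{q_t(w)},\\
S_t(x,w)=\|w-x\|^2-td,\qquad\Phi_t(w)=\log\int e^{\lambda S_t(x,w)}\pi_t(dx\mid w).
\end{gather*}

\paragraph{Step 1: most points have a good noise level.}
Let
\[
B=\{x\in A:\ \E\,\Phi_t(x+\sqrt tZ)<3\lambda\Delta d\ \text{ for all }t\in\mathsf T\}.
\]
We claim that $P(B)<e^{-\lambda\Delta d}$. Suppose otherwise, and let $X\sim P(\cdot\mid B)$. Write $q_t^B$ for the density of $W=X+\sqrt tZ$ and $\pi_t^B$ for the posterior of $X$. For $t\in[1-2\tau,1]$, the capacity bound for the Gaussian channel and $\lambda\Delta\le\tau$ give
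\[
\E\,D\big(\pi_t^B(\cdot\mid W)\,\|\,P\big)=I(X;W)-\log P(B)\le C_\tau d.
\]
By \eqref{eq:mean} and Jensen's inequality, $\E\|\E[X\mid W]\|\le(\sqrt{2vC_\tau}+\beta C_\tau)\sqrt d$. Since $\|X\|^2\ge(v-\tau)d$, it follows from \eqref{eq:tau} that $\mmse(t)\ge\tau d$ on $[1-2\tau,1]$.

On this interval $\mmse$ is nondecreasing and at most $d$. Hence some $t\in\mathsf T$ satisfies $\mmse(t+h)-\mmse(t)\le d/m=hd/\tau$. For this $t$, Lemma~\ref{lem:resample} gives
\[
\E\,S_t(U,W)\ge2h\tau d=8\Delta d,\qquad D(P_{U,W}\|P_{X,W})\le8h^2d/\tau=4\lambda\Delta d.
\]
The Donsker--Varadhan inequality, applied conditionally on $W$, now yields
\[
\E\log\int e^{\lambda S_t(x,W)}\pi_t^B(dx\mid W)\ge4\lambda\Delta d.
\]
As measures, $\pi_t(\cdot\mid w)\ge P(B)\frac{q_t^B(w)}{q_t(w)}\pi_t^B(\cdot\mid w)$. Also $\E\log(q_t^B(W)/q_t(W))\ge0$, because $\int q_t\le1$. Thus
\[
\E\,\Phi_t(W)\ge4\lambda\Delta d+\log P(B)\ge3\lambda\Delta d.
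\]
This contradicts $X\in B$ and proves the claim. For $x\in A\setminus B$, let $t(x)$ be the smallest $t\in\mathsf T$ with $\E\,\Phi_t(x+\sqrt tZ)\ge3\lambda\Delta d$. Let $A_t=\{x\in A\setminus B:t(x)=t\}$.

\paragraph{Step 2: the posterior gives weight to distant centers.}
The gradient of $\Phi_t(w)-\lambda\|w\|^2$ is $(1/t-2\lambda)y_1-y_2/t$, where $y_1$ and $y_2$ are means of probability measures on $A$. Consequently, for $x\in A$ and $t\in\mathsf T$, the map
\[
z\mapsto\Phi_t(x+\sqrt tz)-\lambda t\|z\|^2
\]
is $5\sqrt{(v+1)d}$-Lipschitz. Gaussian concentration and \eqref{eq:gauss} show that $\Pr(\Phi_t(x+\sqrt tZ)<2\lambda\Delta d)$ is negligible, uniformly over $x\in A_t$.

By \eqref{eq:gauss} again,
\[
\int q_t(w)\int e^{2\lambda S_t(x,w)}\pi_t(dx\mid w)\,dw\le\E e^{2\lambda t(\|Z\|^2-d)}\le e^{8\lambda^2d}.
\]
The inner integral is therefore at most $e^{\xi d}$ outside a set of $q_t$-mass at most $e^{-\lambda^2d}$. Let $E_t$ be the set of $w$ at which this bound holds and $\Phi_t(w)\ge2\lambda\Delta d$. Put $a_t(w)=\pi_t(\{x:S_t(x,w)\ge\Delta d\}\mid w)$. For $w\in E_t$, Cauchy--Schwarz gives
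\[
e^{2\lambda\Delta d}\le e^{\Phi_t(w)}\le e^{\lambda\Delta d}+\sqrt{a_t(w)e^{\xi d}}.
\]
Hence $a_t\ge e^{-\xi d}$ on $E_t$ for large $d$. Define
\[
\nu_t(w)=\one_{E_t}(w)\int_{A_t}\phi_t(w-x)\,dP(x)\le q_t(w).
\]
We have shown that $P(B)$ is negligible, as is the mass removed by each of the $m$ indicators $\one_{E_t}$. Therefore
\begin{equation}\label{eq:decomp}
\Big\|q_1-\sum_{t\in\mathsf T}\nu_t*\phi_{1-t}\Big\|_1\quad\text{is negligible.}
\end{equation}

\paragraph{Step 3: reassigning mass to distant centers.}
For $x\in A$ and $w\in E_t$, set
\[
g_{t,x}(w)=\frac{\nu_t(w)}{q_t(w)}\cdot\frac{\one\{S_t(x,w)\ge\Delta d\}}{a_t(w)},
\]
and set $g_{t,x}(w)=0$ otherwise. Then $0\le g_{t,x}\le e^{\xi d}$ and $\int g_{t,x}(w)\phi_t(w-x)\,dP(x)=\nu_t(w)$. The functions $f_{t,x}=(g_{t,x}\phi_t(\cdot-x))*\phi_{1-t}$ thus satisfy
\begin{equation}\label{eq:pieces}
f_{t,x}\in\cF(t,\xi),\qquad0\le f_{t,x}\le e^{\xi d}\phi(\cdot-x),\qquad\int f_{t,x}\,dP(x)=\nu_t*\phi_{1-t}\le q_1.
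\end{equation}

\paragraph{Step 4: subsampling the pieces.}
Under the measure $f_{t,x}(y)\,dy\,dP(x)$, we can write $y=w+\sqrt{1-t}\,Z$, where $Z$ is independent of $(x,w)$ and $\|w-x\|^2\ge(t+\Delta)d$. The norm $\|z+\sqrt{1-t}\,Z\|$ is stochastically increasing in $\|z\|$. By \eqref{eq:norm}, it follows that $\|y-x\|^2\ge(1+\Delta/2)d$ outside a set of negligible mass. The $y$-marginal is at most $q_1$, so also $\|y\|^2\le(1+v+\Delta/8)d$ outside a set of negligible mass.

By \eqref{eq:pieces} and \eqref{eq:gauss}, Lemma~\ref{lem:soft} applies with negligible $\kappa$ and
\[
L=(2\pi e)^{-d/2}e^{(\xi-\Delta/4)d},\qquad\vol(V)\le(2\pi e)^{d/2}e^{(\C(v)+\Delta/16)d}.
\]
By \eqref{eq:par}, $L\vol(V)\le e^{(\C(v)-\Delta/8)d}$. Let $M=\lceil e^{(\C(v)-\Delta/16)d}\rceil$. Then $\nu_t*\phi_{1-t}$ is within negligible $L^1$ distance of some average of $M$ elements of $\cF(t,\xi)$.

\paragraph{Step 5: counting.}
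The mass of $P$ on $\{\|x\|^2>(v+\Delta/16)d\}$ is negligible by Lemma~\ref{lem:tail}(a). By \eqref{eq:par} and the special case of Lemma~\ref{lem:soft}, the contribution of $\{\|x\|^2<(v-\tau)d\}$ to $P*\phi$ is within negligible distance of an average of $M$ functions, each either zero or of the form $\phi(\cdot-x)$ with $\|x\|^2<vd$. These also belong to $\cF:=\bigcup_{t\in\mathsf T}\cF(t,\xi)$. Together with \eqref{eq:decomp}, this shows that $P*\phi$ is within negligible distance of
\[
\frac1M\sum_{j=1}^{(m+1)M}f_j\qquad\text{for some }f_j\in\cF.
\]
The class $\cF$ does not depend on $P$. By Lemma~\ref{lem:hermite} and \eqref{eq:par}, it has a $3e^{-\xi d}$-net whose log-cardinality is at most $e^{\Delta d/32+o(d)}$. Rounding each $f_j$ to this net adds an error of at most $3(m+1)e^{-\xi d}$. The logarithm of the number of rounded sums is at most
\[
(m+1)M\,e^{\Delta d/32+o(d)}=e^{(\C(v)-\Delta/32+o(1))d}.
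\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:low}}

\paragraph{Upper bound.}
Let $\mu$ be the restriction of $P\in\cG$ to $\{\|x\|^2\le2vd\}$. The omitted mass is negligible by Lemma~\ref{lem:tail}(a). For large $d$ we have $b\sqrt{8vd}\le1/2$, so $g=(\mu*\phi_{1/2})/\phi_{1/2}$ satisfies
\[
\|g\|_{L^2(\phi_{1/2})}^2=\iint e^{2\langle x,x'\rangle}d\mu(x)\,d\mu(x')\le e^{\psi(\sqrt{8vd})}\le e^{8v^2d}.
\]
Thus $\mu*\phi\in\cF(1/2,4v^2)$. Lemma~\ref{lem:hermite}, inequality \eqref{eq:yat} and Lemma~\ref{lem:tail}(c) give
\[
\limsup\tfrac1d\log N^*\le\Lambda(32v^2)\le c_2v^2\log(e/v).
\]

\paragraph{Lower bound.}
Let $\kappa=v/20$ and $M=\lfloor e^{\kappa^2d/7}\rfloor$. Apply Lemma~\ref{lem:unseen} with $\omega=1$ and
\[
G_j=\cN\big(0,\tfrac v2(I_d+\operatorname{diag}\chi_j)\big),
\]
where the $\chi_j$ are independent and uniform on $\{-1,1\}^d$. Every such mixture belongs to $\cG$. Fix $J$ with $|J|\ge M/2$, let $\chi_j'$ be the sign vectors of $P^J$, and define the $\sqrt d$-Lipschitz function
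\[
F(y)=\max_{j\le M}\sum_{i=1}^d\chi'_{ji}|y_i|.
\]
The probabilities below include the randomness of the signs. If $Y\sim P^J*\cN_1$, the sum indexed by the component of $Y$ has $d$ iid terms of mean $(\sqrt{1+v}-1)/\sqrt{2\pi}>3\kappa$. Hence $F(Y)\ge2\kappa d$ with probability $1-o(1)$. If instead $Y\sim G_j*\cN_1$ with $j\in J$, then $Y$ is independent of the signs of $P^J$, and $\|Y\|^2\le3d$ with probability $1-o(1)$. Hoeffding's inequality then gives
\[
\Pr(F(Y)>\kappa d)\le o(1)+Me^{-\kappa^2d/6}=o(1).
\]
By Markov's inequality, with probability $1-o(1)$ over the signs,
\[
(P^J*\cN_1)(F\ge2\kappa d)\ge7/8,\qquad(P*\cN_1)(F\le\kappa d)\ge1/4.
\]
In that case $\cT(P,P^J)\ge(\kappa\sqrt d)^p/8$. Lemma~\ref{lem:unseen} gives $N^*>M/2$ for large $d$, so we may take $c_1=1/2800$. \qed

\end{document}
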